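# A Short Proof of the Asymptotic Normality of the Conditional Hazard Estimator for Quasi-Associated Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the central limit theorem of Daoudi, Chikr Elmezouar and Alshahrani for the kernel estimator of a conditional hazard function with a Hilbert-valued regressor. The data are stationary and quasi-associated with exponentially decaying covariances, under small-ball, Hölder and bandwidth conditions. The proof uses no blocks and never computes the variance of a sum. It needs a no-clustering condition that the original proof uses, in a stronger form, without listing it. We show that this condition is necessary as well as sufficient, and that it does not follow from the listed ones. The regressor kernel is Lipschitz, or has a jump at its boundary under a thin-shell condition. We also obtain the almost complete rate for the distribution function and, under the stronger no-clustering condition, for the hazard function.

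**Keywords:** conditional hazard function; asymptotic normality; quasi-association; functional data

**MSC:** 62G05; 62G20; 60F05

## 1. Introduction

Kernel estimation of conditional distributions given a functional regressor is treated systematically in [1]. Quasi-association was introduced in [2] and extended to Hilbert spaces in [3]. Kernel estimators under this kind of dependence were studied in [4,5], among others.

In [6], Daoudi, Chikr Elmezouar and Alshahrani state almost complete rates for the conditional distribution and hazard functions. Their main result (Theorem 3 there and here) is the asymptotic normality of the hazard estimator. Like [4], they use Doob's big and small blocks. This requires discarding the small blocks and a remainder, factorizing over the big blocks, computing the block variance and checking Lindeberg's condition. A separate variance computation then handles the denominator.

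We replace all of these steps by one lemma with a ten-line proof, applied twice. Each summand is separated from its past at a single lag of order $\log n$. The remote past is negligible by quasi-association, and the recent past because the summands are rarely large together. The complete proof of Theorem 3 consists of Sections 3.1 and 3.5 and the proofs of Lemmas 1 and 3.

The ingredients have clear precedents. The telescoping of characteristic functions goes back to Newman [7]; see [8] for Lipschitz weak dependence. Block-free central limit theorems for kernel estimators, in which the recent and the remote past are treated separately, appear in [9–11]. The closest work is that of Bardet, Doukhan, Lang and Ragache [10], who apply a dependent Lindeberg lemma to real-valued data with bounded joint densities. Lemma 3 is a variant of their method. In the present setting one cut suffices, no Gaussian replacement or joint density is needed, and the resulting condition is exact.

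Theorem 3 of [6] is false under its listed assumptions alone (Example 1). Its proof uses an additional bound, called (P8′) below. We use a weaker condition (P8) and show that, given the other assumptions, the conclusion holds if and only if (P8) does.

Section 2 introduces the model and Section 3 contains the main results. Section 4 gives confidence bands, Section 5 shows why the conditions are needed, and Section 6 concludes. The intermediate results are proved in Appendix A.

## 2. Model and Estimator

Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $(e_k)_{k\ge1}$. Let $W_i=(R_i,S_i)$ be a strictly stationary sequence in $\mathcal H\times\mathbb R$. Write $W_i^0=S_i$, $W_i^k=\langle R_i,e_k\rangle$ and
$$\lambda_{i,j}=\sum_{k,k'\ge0}|\mathrm{Cov}(W_i^k,W_j^{k'})|.$$
We use quasi-association in the following form [2,3]. For finite disjoint sets $I,J$ and bounded real Lipschitz functions $U,V$,
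$$|\mathrm{Cov}(U(W_i,i\in I),V(W_j,j\in J))|\le \mathrm{Lip}(U)\,\mathrm{Lip}(V)\sum_{i\in I}\sum_{j\in J}\lambda_{i,j}.\tag{1}$$
The distance between tuples is the sum of the distances between their entries.

Let $F^x$ and $f^x$ be the conditional distribution function and density of $S_1$ given $R_1=x$, and let $Z^x=f^x/(1-F^x)$. Fix $(r,s)\in\mathcal H\times\mathbb R$. For a kernel $K$, a distribution function $H$ and bandwidths $h_K,h_H$, put
$$K_i=K\Big(\frac{\|R_i-r\|}{h_K}\Big),\qquad H_i=H\Big(\frac{s-S_i}{h_H}\Big),\qquad H_i'=H'\Big(\frac{s-S_i}{h_H}\Big).$$
With sums over $1\le i\le n$, the estimators are
$$\hat F^r(s)=\frac{\sum K_iH_i}{\sum K_i},\qquad \hat f^r(s)=\frac{\sum K_iH_i'}{h_H\sum K_i},\qquad \hat Z^r(s)=\frac{\hat f^r(s)}{1-\hat F^r(s)}.$$
They are defined arbitrarily when a denominator vanishes. We abbreviate the values at $(r,s)$ to $F,f,Z,\hat F,\hat Z$, and set
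$$\hat F_D=\frac{\sum K_i}{n\mathbb EK_1},\quad \hat F_N=\frac{\sum K_iH_i}{n\mathbb EK_1},\quad \hat f_N=\frac{\sum K_iH_i'}{nh_H\mathbb EK_1},\quad \hat G=\hat F_D-\hat F_N .$$
When $F<1$, we have $f=Z(1-F)$ and $\hat Z=\hat f_N/\hat G$, so
$$\hat Z-Z=\frac{(\hat f_N-f)-Z\,(\hat G-(1-F))}{\hat G}.\tag{2}$$

## 3. Consistency and Asymptotic Normality

### 3.1. Assumptions and Background

The letter $C$ denotes positive constants, and inequalities are meant for large $n$. We write $X_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|X_n|>\eta u_n)<\infty$ for some $\eta$. Put
$$\phi_r(h)=\mathbb P(\|R_1-r\|<h),\quad \phi=\phi_r(h_K),\quad a_n=\sqrt{nh_H\phi},\quad \varepsilon_n=h_K^{b_1}+h_H^{b_2}.$$

**(P1)** $\phi_r(h)>0$ for $h>0$, $\phi_r$ is differentiable at $0$, and $\phi_r(th_K)/\phi\to\beta(r,t)$ for $t\in[0,1]$.

**(P2)** There are $b_1,b_2\in(0,1]$ such that, for $x$ near $r$ and $y\in\mathbb R$,
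$$|F^x(y)-F|+|f^x(y)-f|\le C(\|x-r\|^{b_1}+|y-s|^{b_2}).$$
If $H'$ has compact support, this is required only for $y$ near $s$.

**(P3)** $H'$ is a bounded Lipschitz probability density with $\int|t|^{b_2}H'(t)\,dt<\infty$.

**(P4)** $K\ge0$ is Lipschitz on $[0,1]$ and zero on $(1,\infty)$, and $C_1>0$, where
$$C_q=K^q(1)-\int_0^1(K^q)'(t)\,\beta(r,t)\,dt,\qquad q=1,2.$$
Either $K(1)=0$, in which case we set $c=1$, or the following *thin-shell condition* holds for some $c\ge1$:
$$\mathbb P\big((1-n^{-c})h_K<\|R_1-r\|\le h_K\big)=O(n^{-3}).$$

**(P5)** $(W_i)$ is quasi-associated, and $\lambda_{i,j}\le Ce^{-\alpha|i-j|}$ for $i\ne j$ and some $\alpha>0$.

**(P6)** $\sup_{i\ne j}\mathbb P(\|R_i-r\|<h_K,\ \|R_j-r\|<h_K)=O(\phi^2)$.

**(P7)** $h_K,h_H\to0$, $a_n\varepsilon_n\to0$ and $\log^2n/(nh_H\phi)\to0$.

Let $m=\lceil(2c+14)\alpha^{-1}\log n\rceil$. The no-clustering condition and its stronger form are:

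**(P8)** $\displaystyle\rho_n:=\frac1{h_H\phi}\sum_{j=1}^m\mathbb E[K_1H_1'K_{1+j}H'_{1+j}]\to0$.

**(P8′)** $\sup_{i\ne j}\mathbb E[K_iH_i'K_jH_j']=O(h_H^2\phi^2)$.

*Orders of magnitude.* By (P1), $\phi\le Ch_K$. By (P7), $\varepsilon_n=o(1/a_n)=o(1/\log n)$. Since $h_K\le\varepsilon_n$, it follows that
$$m\phi\to0,\qquad m/a_n\to0,\qquad h_K,\ h_H,\ h_H\phi\ge 1/n.\tag{3}$$

*Removing a jump.* If $K(1)>0$, multiply $K(t)$ by $\min\{1,n^c(1-t)_+\}$. This changes the estimators with probability $O(n^{-2})$, and expectations of products of the $K_i,H_i,H_i'$ by $O(n^{-3})$. No assumption or conclusion is affected. We may therefore suppose that $K_i$ vanishes unless $\|R_i-r\|<h_K$, and that $K_i,H_i,H_i'$ are bounded functions of $W_i$ with Lipschitz constants $O(n^{c+1})$.

*Two inequalities.* Call $Y_i=g_n(W_i)$ *admissible* if $g_n$ is bounded and $\mathrm{Lip}(g_n)\le n^{c+2}$. Every array used below is admissible. For complex variables, let $\mathrm{Cov}(U,V)=\mathbb E[UV]-\mathbb EU\,\mathbb EV$.

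If $I,J\subset\{1,\dots,n\}$ are at distance at least $m$ and $\Phi,\Psi:\mathbb R\to\mathbb C$ are Lipschitz, then (1) and (P5) give
$$\Big|\mathrm{Cov}\Big(\Phi\Big(\sum_IY_i\Big),\Psi\Big(\sum_JY_j\Big)\Big)\Big|\le C\,\mathrm{Lip}(\Phi)\,\mathrm{Lip}(\Psi)\,n^{-8},\tag{4}$$
because $n^{2c+4}\,n^2e^{-\alpha m}\le n^{-8}$. Also, for any real random variables $X_1,\dots,X_N$, induction on $N$ gives
$$\Big|\mathbb Ee^{\mathrm iu\sum X_k}-\prod_k\mathbb Ee^{\mathrm iuX_k}\Big|\le\sum_k\big|\mathrm{Cov}(e^{\mathrm iu(X_1+\dots+X_{k-1})},e^{\mathrm iuX_k})\big|.\tag{5}$$

### 3.2. Comments on the Conditions

Conditions (P1)–(P7) follow those of [6], with evident misprints corrected. Three points need comment.

**The Hölder condition.** It is stated in [6] for $y$ in a compact set, but the bias computation there integrates it against $H'$ over the whole line. Condition (P2) records this use. The local condition around $s$ implies (P2) if $H'$ has compact support or the densities $f^x$ are uniformly bounded.

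**The kernel.** In [6], $K$ must be both Lipschitz and comparable to $\mathbb 1_{[0,1]}$. These requirements conflict at $t=1$, and (P4) allows either one to be kept. The first case covers the quadratic kernel of the simulations in [6]. In the second case, the thin-shell condition holds whenever $\phi_r$ is Hölder continuous near $0$. Example 2 shows that it cannot simply be dropped.

**Clustering.** The bound (P8′) is used in [6] in the derivation of Equation (A30). It implies (P8), by (3). It follows from (P6) if the pairs $(S_i,S_j)$ have uniformly bounded conditional densities given $(R_i,R_j)$. Condition (P8) also follows from (P6) alone when $\phi\log n=o(h_H)$.

### 3.3. Almost Complete Convergence of $\hat F^r(s)$

**Theorem 1.** *Under (P1)–(P7),*
$$\hat F^r(s)-F^r(s)=O(h_K^{b_1}+h_H^{b_2})+O_{a.co.}\Big(\sqrt{\frac{\log n}{n\phi_r(h_K)}}\Big).$$

The proof uses two lemmas.

**Lemma 1.** *Under (P1)–(P7), for $q=1,2$, we have $\mathbb EK_1^q/\phi\to C_q$ and*
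$$\mathbb E[K_1H_1]=(F+O(\varepsilon_n))\,\mathbb EK_1,\qquad \mathbb E(K_1H_1')^q=h_H\Big(f\!\int H'^q+O(\varepsilon_n)\Big)\mathbb EK_1^q .$$
*In particular, $\mathbb E\hat f_N=f+O(\varepsilon_n)$ and $\mathbb E\hat G=1-F+O(\varepsilon_n)$.*

**Lemma 2.** *Assume (P5), and let $Y_i$ be admissible with $0\le Y_i\le C$. Suppose that $\mathbb EY_1\le Cp$ and $\mathbb E[Y_iY_j]\le Cp^2$ for $i\ne j$, where $p=p_n$ satisfies $mp=O(1)$ and $np/\log n\to\infty$. Then*
$$\sum_{i\le n}(Y_i-\mathbb EY_i)=O_{a.co.}(\sqrt{np\log n}).$$

**Proof of Theorem 1.** We have
$$\hat F-F=\frac{(\hat F_N-F)-F(\hat F_D-1)}{\hat F_D}.$$
By (P6) and (3), Lemma 2 applies to $K_i$ and to $K_iH_i$ with $p=\phi$. Together with Lemma 1, it shows that $\hat F_N-F$ and $\hat F_D-1$ have the stated order. This order tends to zero, so $\sum_n\mathbb P(\hat F_D<1/2)<\infty$. ∎

### 3.4. Almost Complete Convergence of $\hat Z^r(s)$

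**Theorem 2.** *Under (P1)–(P7) and (P8′), if $F^r(s)<1$, then*
$$\hat Z^r(s)-Z^r(s)=O(h_K^{b_1}+h_H^{b_2})+O_{a.co.}\Big(\sqrt{\frac{\log n}{nh_H\phi_r(h_K)}}\Big).$$

**Proof of Theorem 2.** Lemma 1, and Lemma 2 applied to $K_iH_i'$ with $p=h_H\phi$, give this order for $\hat f_N-f$. The preceding proof gives it for $\hat G-(1-F)$, and shows that $\sum_n\mathbb P(\hat G<(1-F)/2)<\infty$. Now use (2). ∎

The factor $h_H$ is absent from the rate displayed in [6]. Since $h_H\log n\to0$, the next theorem shows that it cannot be omitted.

### 3.5. Asymptotic Normality of the Hazard Estimator

**Theorem 3.** *Assume (P1)–(P8) and $f^r(s)(1-F^r(s))\ne0$. Then*
$$\sqrt{nh_H\phi_r(h_K)}\,\big(\hat Z^r(s)-Z^r(s)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{C_2\,Z^r(s)}{C_1^2\,(1-F^r(s))}\int H'^2 .\tag{6}$$

Besides Lemma 1, the proof needs only the following lemma.

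**Lemma 3.** *Assume (P5), and let $Y_i=g_n(W_i)$ be admissible. Suppose that $\sup|g_n|\to0$, that $n\mathbb EY_1^2\to v\in[0,\infty)$, and that*
$$\delta_n:=n\sum_{j=1}^m\big\{\mathbb E|Y_1Y_{1+j}|+(\mathbb E|Y_1|)^2\big\}\to0 .$$
*Then $\sum_{i\le n}(Y_i-\mathbb EY_i)\xrightarrow{\mathcal D}\mathcal N(0,v)$.*

**Proof of Theorem 3.** First take $Y_i=K_iH_i'/a_n$. By Lemma 1, (P8) and (3),
$$n\mathbb EY_1^2\to v:=C_2f\int H'^2,\qquad \delta_n=\rho_n+O(mh_H\phi)\to0 .$$
The centered sum of the $Y_i$ equals $(\mathbb EK_1/\phi)\,a_n(\hat f_N-\mathbb E\hat f_N)$. Since $a_n\varepsilon_n\to0$, Lemmas 1 and 3 give
$$a_n(\hat f_N-f)\xrightarrow{\mathcal D}\mathcal N(0,v/C_1^2).\tag{7}$$

Next take $Y_i=h_HK_i(1-H_i)/a_n$. Now $n\mathbb EY_1^2=O(h_H)\to0$, and $\delta_n=O(mh_H\phi)\to0$ by (P6). The centered sum equals $(\mathbb EK_1/\phi)\,a_n(\hat G-\mathbb E\hat G)$. Lemma 1, and Lemma 3 with limiting variance zero, give
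$$a_n(\hat G-(1-F))\xrightarrow{\mathbb P}0.\tag{8}$$

Insert (7) and (8) in (2). By Slutsky's lemma, the limit is centered normal with variance $v/(C_1^2(1-F)^2)=\sigma^2$. ∎

## 4. Confidence Bands

Under the assumptions of Theorem 3, $\hat F$ and $\hat Z$ are consistent. Lemmas 1 and 2 also give $\sum K_i^q/(n\phi)\to C_q$ in probability. Let $u_{1-\zeta/2}$ be the standard normal quantile of order $1-\zeta/2$. The pointwise interval
$$\hat Z\pm u_{1-\zeta/2}\left(\frac{\hat Z\int H'^2}{h_H(1-\hat F)}\cdot\frac{\sum K_i^2}{(\sum K_i)^2}\right)^{1/2}$$
therefore has asymptotic coverage $1-\zeta$.

## 5. Necessity of the Conditions

Nothing in this section is used in the proofs of Theorems 1–3.

**Proposition 1.** *Assume (P1)–(P7) and $f^r(s)(1-F^r(s))\ne0$. If (6) holds, then (P8) holds.*

In both examples below, $\mathcal H=\mathbb R$ and $r=s=0$. The response $S_1$ is standard normal and independent of $R_1$, so (P2) holds with $b_1=b_2=1$. The examples embed in any Hilbert space.

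**Example 1 ((P1)–(P7) do not imply (6)).** Let $X_i$ be independent standard Gaussian vectors in $\mathbb R^2$, and let $\theta_i$ be independent fair bits, independent of the $X_i$. Set $W_i=X_i$ if $\theta_i=0$. If $\theta_i=1$, let $W_i$ be $X_{i+1}$ with its two coordinates exchanged. The sequence is stationary and 1-dependent.

Given $\theta$, it is centered Gaussian with nonnegative covariances. Gaussian systems are quasi-associated [12], so (1) holds conditionally, with coefficients whose averages are the $\lambda_{i,j}$. The conditional law of $(W_i)_{i\in I}$ depends only on $(\theta_i)_{i\in I}$. Hence the conditional means of $U$ and $V$ in (1) are independent, and averaging proves (P5).

The $R_i$ are pairwise independent standard normal variables, so (P1) and (P6) hold. Take $h_K=h_H=h=n^{-1/3}$, which satisfies (P7). Take any kernels as in (P3) and (P4) with $K(0)H'(0)>0$.

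With probability $1/4$ we have $(\theta_1,\theta_2)=(1,0)$, and then $(R_2,S_2)=(S_1,R_1)$. Thus
$$\mathbb E[K_1H_1'K_2H_2']\ge\tfrac14\big(\mathbb E[K(|R_1|/h)H'(-R_1/h)]\big)^2\asymp h^2\asymp h_H\phi .$$
So (P8) fails, and by Proposition 1 so does (6).

**Example 2 (a jump kernel without the thin-shell condition).** Take $K=\mathbb 1_{[0,1]}$. Let all the variables $\kappa_i,G_i,S_i$ be independent, with $\mathbb P(\kappa_i=k)=2^{-k}$ for $k\ge1$ and $G_i,S_i$ standard normal. Put $L_k=8^k$ and
$$\xi_{k,i}=\mathrm{sign}(G_{i+1}+\dots+G_{i+L_k}),\qquad R_i=k^{-2}+e^{-L_k}\xi_{k,i}\quad\text{on }\{\kappa_i=k\}.$$

The $W_i$ are nondecreasing functions of the independent variables $-\kappa_i,G_i,S_i$. They are therefore associated, hence quasi-associated [13]. For $j\ge1$, only terms with $L_k>j$ contribute to $\mathrm{Cov}(R_1,R_{1+j})$, so this covariance is at most $e^{-j}$. This proves (P5).

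We have $\phi_r(h)\asymp2^{-1/\sqrt h}$, which gives (P1). Independence of the $\kappa_i$ gives (P6), and independence of the $S_i$ then gives (P8′). Choose
$$k=\lfloor\tfrac12\log_2n\rfloor,\qquad h_K=k^{-2},\qquad h_H=n^{-1/2}\log^3n .$$
Then $\phi=\frac32\,2^{-k}$ and $a_n^2\asymp\log^3n$, so (P7) holds.

Since $L_k/n\to\infty$, the signs $\xi_{k,1},\dots,\xi_{k,n}$ all agree with probability tending to one. Let $N=\sum K_i$. Then $N/(n\phi)$ converges in law to $4/3$ or $2/3$, each with probability $1/2$.

Given the $R_i$, the estimator $\hat Z$ is the ordinary kernel hazard estimator for $N$ independent normal observations. Since $Nh_H\to\infty$ and $Nh_H^3\to0$ in probability, $\sqrt{Nh_H}(\hat Z-Z)$ is conditionally asymptotically $\mathcal N(0,\sigma^2)$. Hence $a_n(\hat Z-Z)$ converges to the non-normal mixture $\frac12\mathcal N(0,\frac34\sigma^2)+\frac12\mathcal N(0,\frac32\sigma^2)$.

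## 6. Conclusions and Perspectives

The asymptotic normality of the hazard estimator follows from one telescoping inequality and one cut of the past. Under (P1)–(P7), at a point where $f(1-F)\ne0$, this argument applies in exactly the cases where (6) is true. We have not determined the weakest clustering condition that can replace (P8′) in Theorem 2.

## Appendix A

**Proof of Lemma 1.** For $0\le u<1$,
$$K^q(u)=K^q(1)-\int_0^1(K^q)'(t)\mathbb 1_{\{u<t\}}\,dt .$$
Hence, up to the $O(n^{-3})$ error from Section 3.1,
$$\mathbb EK_1^q=K^q(1)\phi-\int_0^1(K^q)'(t)\phi_r(th_K)\,dt.$$
Dominated convergence gives the first claim.

For $\|x-r\|<h_K$, (P2) and (P3) give, uniformly in $x$,
$$\mathbb E[H_1\mid R_1=x]=\int H'(t)F^x(s-h_Ht)\,dt=F+O(\varepsilon_n),$$
$$\mathbb E[H_1'^q\mid R_1=x]=h_H\int H'(t)^qf^x(s-h_Ht)\,dt=h_H\Big(f\!\int H'^q+O(\varepsilon_n)\Big).$$
Multiply by $K_1$ and $K_1^q$, respectively, and take expectations. ∎

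**Proof of Lemma 3.** Fix $u\in\mathbb R$. Let $T_k=Y_1+\dots+Y_k$, with $T_k=0$ for $k\le0$. The $k$th covariance in (5), applied to $Y_1,\dots,Y_n$, equals
$$\mathrm{Cov}\big(e^{\mathrm iuT_{k-m}},e^{\mathrm iuY_k}\big)+\mathrm{Cov}\big(e^{\mathrm iuT_{k-1}}-e^{\mathrm iuT_{k-m}},\ e^{\mathrm iuY_k}-1\big).$$
The first term is at most $Cu^2n^{-8}$ in modulus, by (4). The two arguments of the second term are bounded in modulus by $|u|\sum_{1\le j<\min(m,k)}|Y_{k-j}|$ and $|u||Y_k|$. By stationarity, that term is at most $u^2\delta_n/n$ in modulus. Therefore
$$\big|\mathbb Ee^{\mathrm iu(T_n-\mathbb ET_n)}-\big(\mathbb Ee^{\mathrm iu(Y_1-\mathbb EY_1)}\big)^n\big|\le u^2(\delta_n+Cn^{-7})\to0 .$$
Finally, $n\mathrm{Var}\,Y_1\to v$, because $n(\mathbb EY_1)^2\le\delta_n$. Since $\sup|g_n|\to0$, Taylor's formula gives $\mathbb Ee^{\mathrm iu(Y_1-\mathbb EY_1)}=1-(u^2v+o(1))/(2n)$. Its $n$th power tends to $e^{-u^2v/2}$. ∎

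This completes the proof of Theorem 3. Lemma 2 and Proposition 1 use the classical separation into odd and even blocks, together with Fourier smoothing. This takes the place of the exponential inequality of [14], which is used in [6].

**Lemma A1.** *Assume (P5), and let $Y_i\in[0,1]$ be admissible. Cut $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $B_k$ be the sums of the $Y_i$ over the odd blocks, or over the even blocks. Let $T=\sum(B_k-\mathbb EB_k)$, and let $T^*$ be the same sum formed from independent copies of the $B_k$. If $\psi\in C^4(\mathbb R)$ and $|\psi^{(j)}|\le M$ on $[-n-1,n+1]$ for $0\le j\le4$, then*
$$|\mathbb E\psi(T)-\mathbb E\psi(T^*)|\le CMn^{-6}.$$

**Proof.** By (4) and (5), $|\mathbb Ee^{\mathrm iuT}-\mathbb Ee^{\mathrm iuT^*}|\le Cu^2n^{-7}$ for all $u$. Since $|T|,|T^*|\le n$, we may multiply $\psi$ by a smooth cutoff that equals $1$ on $[-n,n]$ and vanishes outside $[-n-1,n+1]$. The Fourier transform of the product is bounded by $CMn/(1+u^4)$. Fourier inversion gives the claim. ∎

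**Proof of Lemma 2.** Rescale so that $Y_i\le1$. It suffices to bound the sum $T$ of Lemma A1. Put $t=\sqrt{\log n/(np)}$, which tends to $0$.

For a block sum $B$, let $Q=\sum_{i\ne j}Y_iY_j$, with indices in that block. Then $Q\ge B^2-B$. Separating the cases $B\le2$ and $2<B\le m$ gives
$$B^2e^{tB}\le2e^{2t}B+2e^{tm}Q,\qquad\text{so}\qquad \mathbb E[B^2e^{tB}]\le Cmp\,(1+mp\,e^{tm}).$$
The quantity $mp\,e^{tm}$ is bounded. Indeed, if $p\ge n^{-1/2}$ then $tm\to0$, and otherwise $mp\,e^{tm}\le n^{-1/2+o(1)}$.

The inequalities $e^x\le1+x+\frac12x^2e^{|x|}$ and $1+x\le e^x$ now give $\mathbb Ee^{\pm t(B-\mathbb EB)}\le e^{Ct^2mp}$. Multiplying over the blocks yields $\mathbb Ee^{\pm tT^*}\le n^C$. For $x=\eta\sqrt{np\log n}$, Markov's inequality gives $\mathbb P(|T^*|>x)\le2n^{C-\eta}$.

Apply Lemma A1 to a smooth $\psi$ with values in $[0,1]$ that equals $0$ on $[-x,x]$ and $1$ outside $[-x-1,x+1]$. It can be chosen with $M$ an absolute constant. We obtain
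$$\mathbb P(|T|>x+1)\le2n^{C-\eta}+Cn^{-6},$$
which is summable for large $\eta$. ∎

**Proof of Proposition 1.** Let $Y_i=K_iH_i'/a_n$ and $D_n=\sum_{i\le n}(Y_i-\mathbb EY_i)$. The proof of (8) did not use (P8). Hence (2) and (6) imply $D_n\xrightarrow{\mathcal D}\mathcal N(0,v)$. Here $v=C_2f\int H'^2>0$, since $C_2\ge C_1^2$ by the Cauchy–Schwarz inequality.

Using Lemma 1 and (3) for lags up to $m$, and (4) for larger lags, we find
$$V_n:=\mathbb ED_n^2=v+o(1)+(2+o(1))\rho_n.\tag{A1}$$

In the notation of Lemma A1, $0\le B_k\le Cm/a_n\le1$ and $\sum\mathbb EB_k^2\le C(1+\rho_n)\le CV_n$. By independence,
$$\mathbb E(T^*)^4\le\sum\mathbb EB_k^2+3\Big(\sum\mathbb EB_k^2\Big)^2\le CV_n^2 .$$
Apply Lemma A1 with $\psi(x)=x^4$ and $M=Cn^4$, to the odd and to the even blocks. This gives $\mathbb ED_n^4\le CV_n^2$.

By the Paley–Zygmund inequality, $\mathbb P(D_n^2>V_n/2)$ is bounded away from zero. Since $(D_n)$ is tight, $V_n$ is bounded, and hence so is $\mathbb ED_n^4$. Thus $(D_n^2)$ is uniformly integrable and $V_n\to v$. By (A1), $\rho_n\to0$. ∎

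## References

1. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis*; Springer: New York, 2006.
2. Bulinski, A.; Suquet, C. Normal approximation for quasi-associated random fields. *Stat. Probab. Lett.* **2001**, *54*, 215–226.
3. Douge, L. Théorèmes limites pour des variables quasi-associées hilbertiennes. *Ann. ISUP* **2010**, *54*, 51–60.
4. Daoudi, H.; Mechab, B. Asymptotic normality of the kernel estimate of the conditional distribution function for quasi-associated data. *Pak. J. Stat. Oper. Res.* **2019**, *15*.
5. Bouzebda, S.; Laksaci, A.; Mohammedi, M. Single index regression model for functional quasi-associated time series data. *REVSTAT* **2022**, *20*, 605–631.
6. Daoudi, H.; Chikr Elmezouar, Z.; Alshahrani, F. Asymptotic results of some conditional nonparametric functional parameters in high-dimensional associated data. *Mathematics* **2023**, *11*.
7. Newman, C.M. Normal fluctuations and the FKG inequalities. *Commun. Math. Phys.* **1980**, *74*, 119–128.
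8. Arab, I.; Oliveira, P.E. Asymptotic results for certain weak dependent random variables. arXiv:1702.01092.
9. Coulon-Prieur, C.; Doukhan, P. A triangular central limit theorem under a new weak dependence condition. *Stat. Probab. Lett.* **2000**, *47*, 61–68.
10. Bardet, J.-M.; Doukhan, P.; Lang, G.; Ragache, N. Dependent Lindeberg central limit theorem and some applications. *ESAIM Probab. Stat.* **2008**, *12*, 154–172.
11. El Machkouri, M. Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields. arXiv:1008.1342.
12. Shashkin, A.P. Quasi-associatedness of a Gaussian system of random vectors. *Russ. Math. Surv.* **2002**, *57*, 1243–1244.
13. Bulinski, A.; Shashkin, A. *Limit Theorems for Associated Random Fields and Related Systems*; World Scientific: Singapore, 2007.
14. Kallabis, R.S.; Neumann, M.H. An exponential inequality under weak dependence. *Bernoulli* **2006**, *12*, 333–350.
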